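# When typical solution paths stop travelling: a discontinuous transition of the connected ensemble at small threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *connected* ensemble is the uniform measure on paths of solutions of the symmetric binary perceptron. We ask whether a path drawn from this measure goes anywhere. We answer rigorously for Gaussian patterns, a small threshold $\kappa$ and a constraint density $\alpha=a\kappa^2\log(1/\kappa)$. There is a transition at $a_c=2/\pi^2$. For $a<a_c$, the *no-memory Ansatz* gives the quenched free energy, the core correlation function and the core margin distribution exactly as $\kappa\to0$. For $a>a_c$, long paths still exist, but the core of a typical one stays in a Hamming ball of radius $o(\kappa^2)N$ for exponentially many steps. In both phases we compute the free energy per flip up to a vanishing additive error. The transition is discontinuous: the mean square margin drops from about $(1/3-2/\pi^2)\kappa^2$ to $o(\kappa^2)$ and avoids the intermediate values.

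## I. Introduction

In a rugged landscape, the most numerous minima need not be those that a local dynamics can reach. The symmetric binary perceptron (SBP) [4] is a simple example. Almost all of its solutions are isolated [5, 6], and yet efficient algorithms solve it at low constraint density. The usual explanation is that these algorithms find rare regions where solutions aggregate [7].

To describe such regions, Barbier introduced the *connected* ensemble, which counts paths of solutions instead of single solutions [2, 3]. It was first evaluated under a *no-memory Ansatz*, which makes the correlations along a path Markovian. In [1], the annealed free energy is optimized numerically over a larger, coarse-grained family of correlations, for thresholds $\kappa$ between $0.5$ and $1.25$. The resulting paths always decorrelate. Their correlation length grows continuously with the constraint density, until it diverges and the saddle point is lost.

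Rigorous work has addressed the existence of paths and the power of algorithms. For binary patterns, Abbe, Li and Sly proved that clusters of maximal diameter exist at low density, and clusters of linear diameter up to the capacity [8]. Stable algorithms fail above a density of order $\kappa^2\log(1/\kappa)$ [9], and the reach of Lipschitz algorithms is characterized in [10]. None of these results counts paths or describes a typical one. To our knowledge, the connected free energy has not been evaluated rigorously at any nontrivial density.

The ensemble forces a path to move at each step, but it allows the path to undo its recent moves. In this paper we ask whether a typical path travels or keeps retracing its steps. We solve this problem for small $\kappa$, in the quenched ensemble and without any *Ansatz*. Both behaviors occur, and they are separated by a discontinuous transition at $\alpha\sim(2/\pi^2)\kappa^2\log(1/\kappa)$.

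The mechanism has precedents in other models. Uniformly sampled paths localize on diluted lattices [11]. Localized and extended ground states compete in random landscapes under a transverse field [12, 13], and quantum fluctuations are predicted to favor dense regions of the perceptron [14].

In Sec. II we define the model and the ensemble. In Sec. III we state our results on the free energy, the correlation function and the margins. The appendices contain the proofs.

## II. Definitions and connected free energy

### A. The model

We draw $M=\lfloor\alpha N\rfloor$ independent patterns $\xi^\mu\sim\mathcal N(0,\mathbf I_N)$. The reduced margins of $\mathbf x\in\{-1,+1\}^N$ and the set of solutions are

$$
y^\mu(\mathbf x)=\frac{\xi^\mu\cdot\mathbf x}{\kappa\sqrt N},\qquad S=\{\mathbf x:\ y(\mathbf x)\in[-1,1]^M\}.
$$

For $y\in\mathbb R^M$ we write $\langle\varphi\rangle_y=M^{-1}\sum_\mu\varphi(y^\mu)$ and $\|y\|^2=M^{-1}\sum_\mu(y^\mu)^2$. Our order parameter is $v(\mathbf x)=\|y(\mathbf x)\|^2$. We parametrize the density by

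$$
\alpha=a\kappa^2L,\qquad L=\log(1/\kappa),\qquad a_c=2/\pi^2 .
$$

Such densities are far below the capacity, which is of order $1/L$ [4].

### B. The connected free energy

Let $d=d(N)$ be any sequence of integers with $1\le d=o(N)$, and set $m=1-2d/N$. A *path* is a sequence of solutions $\mathbf x^0,\dots,\mathbf x^{k_f}$ in which consecutive elements have overlap $m$, that is, Hamming distance $d$. The connected ensemble of [1] is the uniform measure on paths, and its partition function $\mathcal Z$ is their number. The case $d=1$ gives single spin flips. Since $d$ is arbitrary, a diagonal argument also gives our results in the order of limits used in [1], where $N\to\infty$ before $m\to1$.

Let $P$ be the transition matrix that flips $d$ spins chosen uniformly. For a set $U$ of configurations, let $P_U$ be the restriction of $P$ to $U$, and define

$$
\rho(U)=\|P_U\|_{\rm op}^{1/d},\qquad\rho=\rho(S),\qquad Z_k=\langle\mathbf 1,P_S^k\mathbf 1\rangle .
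$$

Then $\mathcal Z=\binom Nd^{k_f}Z_{k_f}$. The normalized top eigenvector of $P_S$ has entries in $[0,1]$, so

$$
\rho^{kd}\le Z_k\le2^N\rho^{kd}.\tag{1}
$$

Thus $\log\rho$ is the quenched free energy per flip of long paths, after subtracting the entropy of unconstrained paths.

As in [1], we distinguish the core of a path from its edges. A *core window* consists of the $k+1$ central configurations of the path, where $k$ and $k_f$ are even and

$$
k\le\kappa^3k_f,\qquad\kappa^2N\le kd\le e^{\kappa^3N}.\tag{2}
$$

## III. Analysis of the connected free energy

The three theorems below have the same quantifiers. We fix a compact interval $\mathcal I\subset(0,\infty)$ and a precision $\eta>0$, together with $t$ and $\varphi$ where they appear. There is then $\kappa_0>0$ such that, for every $\kappa<\kappa_0$ and $a\in\mathcal I$, the conclusion holds with probability tending to one as $N\to\infty$ (w.h.p.). The probability is over the patterns and the path. We speak of the *free phase* when $\mathcal I\subset(0,a_c)$, and of the *localized phase* when $\mathcal I\subset(a_c,\infty)$.

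### A. The two branches of the free energy

Define

$$
\rho_{\rm free}=e^{-\pi^2\alpha/(2\kappa^2)}=\kappa^{a/a_c},\qquad\rho_{\rm loc}=\frac{\kappa}{\sqrt{2\log\log(1/\kappa)}} .
$$

**Theorem 1.** *In the free phase, $|\rho/\rho_{\rm free}-1|\le\eta$. In the localized phase, $|\rho/\rho_{\rm loc}-1|\le\eta$.*

The two values come from two strategies. A path that keeps flipping new spins makes each margin diffuse. Confining $M$ diffusions to an interval costs $\pi^2\alpha/(2\kappa^2)$ per flip. This is the *no-memory* value at small $\kappa$.

A path can instead stay within distance $\varepsilon N$ of a very robust solution. Half of its flips move outward, with about $N$ choices, and half move back, with $\varepsilon N$ choices. This gives a factor $2\sqrt\varepsilon$ per flip, the top eigenvalue of a small Hamming ball [15]. The constraints cost almost nothing as long as the fraction of margins that reach the threshold, about $e^{-\kappa^2/(8\varepsilon)}$, is much smaller than $\varepsilon/\alpha$. The largest such radius gives $\rho_{\rm loc}$. Most of the proof consists in showing that no other strategy does better.

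### B. The correlation function

**Theorem 2.** *Consider a core window.*

1. *In the free phase, if $kd/N\to t>0$, the overlap between the two ends of the window is within $\eta$ of $e^{-2t}=\lim m^k$.*
2. *In the localized phase, any two configurations of the window are within Hamming distance $\eta\kappa^2N$.*

In the free phase the correlation length therefore has its *no-memory* value, for every $a<a_c$ and as $\kappa\to0$. In the localized phase the overlap stays close to one even over exponentially long windows.

### C. Margins distribution

The *no-memory* prediction for the core margins [2] reduces at small $\kappa$ to the density $P_*(y)=\cos^2(\pi y/2)$ on $[-1,1]$. Its second moment is

$$
v_*=\frac13-\frac2{\pi^2}\approx0.131 .
$$

**Theorem 3.** *The following hold simultaneously for all configurations $\mathbf x$ of a core window.*

1. *In the free phase, for a given smooth function $\varphi$, we have $|\langle\varphi\rangle_{y(\mathbf x)}-\int\varphi P_*|<\eta$.*
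2. *In the localized phase, $v(\mathbf x)<\eta$.*
3. *For any $\mathcal I$, including one that contains $a_c$, we have $v(\mathbf x)\notin[\eta,v_*-\eta]$.*

The third statement is the sense in which the transition is discontinuous. Fix a small $\kappa$ and let $a$ cross the critical region. The order parameter starts near $v_*$ and ends near $0$, and at no density does it take an intermediate value. The jump is therefore present at fixed $\kappa$.

### D. Phase diagram

The table summarizes the results as $\kappa\to0$.

| | $a<2/\pi^2$ | $a>2/\pi^2$ |
|---|---|---|
| Weight per flip $\rho$ | $\kappa^{\pi^2a/2}$ | $\kappa/\sqrt{2\log\log(1/\kappa)}$ |
| Core overlap after $tN$ flips | $e^{-2t}$ | $1-o(\kappa^2)$ |
| Core reduced margins | $\cos^2(\pi y/2)$ | concentrated at $0$ |

Connected minima become more robust and closer to each other as the task gets harder, in agreement with the trend observed in [1]. At small $\kappa$ the change occurs in one jump. The ensemble also remains well defined after the transition, with a free energy that no longer depends on $a$ at the precision of Theorem 1.

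## IV. Conclusion

At small threshold, typical paths of the connected ensemble follow the *no-memory* description up to $\alpha\sim(2/\pi^2)\kappa^2\log(1/\kappa)$. Beyond this density, on the same scale, they are outnumbered by paths that stay near one very robust solution.

Our results are asymptotic and do not cover the thresholds studied in [1]. They do suggest comparing the branch found there with a localized one, which requires a coarse-graining grid fine enough to resolve short returns. They also concern the most numerous paths only. We make no claim that travelling paths disappear, or that training becomes hard, at $a_c$.

## Appendix A: Preliminaries

We always take $\kappa$ small and then $N$ large. The notation $o(1)$ refers to $\kappa\to0$, uniformly in $a\in\mathcal I$. The notations $o_N(1)$ and $o(N)$ refer to $N\to\infty$ at fixed $\kappa$. Constants $C$ may depend on the fixed parameters, but not on $\kappa$ or $N$. Lengths of blocks of flips are rounded to multiples of $d$, which changes them by $o(N)$. The letter $G$ denotes a standard Gaussian variable or vector.

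We use four standard facts.

- **Anderson's inequality** [16]. If $X,X'$ are centered Gaussian vectors with $\operatorname{Cov}X\preceq\operatorname{Cov}X'$, and $K$ is closed, convex and symmetric, then $\mathbb P(X'\in K)\le\mathbb P(X\in K)$.
- **Šidák's inequality** [17]. For a centered Gaussian vector, $\mathbb P(\max_j|X_j|\le u)\ge\prod_j\mathbb P(|X_j|\le u)$.
- **Gaussian concentration.** For Lipschitz $H$, $\mathbb Ee^{H(G)}\le\exp(\mathbb EH(G)+\operatorname{Lip}(H)^2/2)$.
- **Talagrand's inequality** [18]. For Lipschitz $H$, with norms taken under the Gaussian measure,
$$
\operatorname{Var}H(G)\le C\sum_i\frac{\|\partial_iH\|_{L^2}^2}{1+\log(\|\partial_iH\|_{L^2}/\|\partial_iH\|_{L^1})}.
$$

Flipping spin $i$ changes $y$ by $\pm\sigma$ times the *column* $(\xi_i^\mu)_{\mu\le M}$, where $\sigma^2=4/(\kappa^2N)$.

**Lemma 4.** *W.h.p., all pairs $\mathbf x,\mathbf x'$ at Hamming distance $D\le D_0=a\kappa^2N/30$ satisfy*

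$$
\frac{2D}{\kappa^2N}\le\|y(\mathbf x)-y(\mathbf x')\|^2\le\frac{8D}{\kappa^2N}.
$$

*Proof.* For a given difference $\mathbf x-\mathbf x'$, the middle term has the law of $\sigma^2D\chi_M^2/M$. By Chernoff's bound, $\chi^2_M/M\notin[1/2,2]$ with probability at most $2e^{-0.09M}$. The number of differences is at most $(2eN/D_0)^{D_0}=e^{(1/15+o(1))M}$. ∎

## Appendix B: Lower bounds on the free energy

**Proposition 5.** *For any $\mathcal I$, w.h.p. $\rho\ge(1-o(1))\max(\rho_{\rm free},\rho_{\rm loc})$.*

### 1. Two reductions

Write $\rho_1(U)$ for $\rho(U)$ when $d=1$. Fix $r\in(0,1)$ independent of $N$.

*First, $\rho_1(S)\ge r$ implies $\rho\ge r-o_N(1)$.* For every $n$, there is a starting point from which the simple random walk stays in $S$ for $n$ steps with probability at least $r^n$. Record its position each time it reaches distance $d$ from the last recorded position. By symmetry, the recorded positions form a Markov chain with matrix $P$.

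Each step moves back toward the last recorded position with conditional probability at most $d/N$. For fixed $\zeta>0$, the probability of more than $\zeta n$ such steps is at most $2^n(d/N)^{\zeta n}\le r^n/2$. Otherwise, at least $k=\lfloor(1-2\zeta)n/d\rfloor-1$ new positions are recorded. Hence $Z_k\ge r^n/2$. Letting $n\to\infty$ in (1) gives $\rho^{1-2\zeta}\ge r$.

*Second, a probability bounded away from zero suffices.* We use Talagrand's inequality as Altschuler does for random feasibility problems [19]. Let

$$
\kappa^*=\min_{U:\ \rho_1(U)\ge r}\ \max_{\mathbf x\in U,\ \mu\le M}\frac{|\xi^\mu\cdot\mathbf x|}{\sqrt N}.
$$

Then $\rho_1(S)\ge r$ exactly when $\kappa^*\le\kappa$. Almost everywhere, the gradient of $\kappa^*$ involves a single pattern, where its entries are $\pm N^{-1/2}$. By symmetry, this pattern is uniform among the $M$. Each partial derivative thus has $L^2$ norm $(MN)^{-1/2}$ and $L^1$ norm $M^{-1}N^{-1/2}$, so $\operatorname{Var}\kappa^*\le C/\log M$.

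Consequently, if $\mathbb P(\kappa^*\le\kappa')$ stays bounded away from zero for some $\kappa'<\kappa$, then $\kappa^*\le\kappa$ w.h.p. Replacing $\kappa$ by $\kappa'=\kappa(1-L^{-2})$ at fixed $\alpha$ changes $\rho_{\rm free}$ and $\rho_{\rm loc}$ by factors $1+o(1)$.

It remains to prove the proposition for $d=1$, with probability bounded away from zero as $N\to\infty$.

### 2. Trial vectors

Let $\psi$ be a random vector supported on a random set $U$, and put $X=\langle\psi,\psi\rangle$. Suppose that $\mathbb EX^2\le2(\mathbb EX)^2$ and $\mathbb E\langle\psi,P\psi\rangle\ge r\,\mathbb EX>0$. Then, for $0\le r'<r$,

$$
\mathbb P(\rho_1(U)\ge r')\ge(r-r')^2/2.\tag{3}
$$

Indeed, $\langle\psi,P\psi\rangle\le r'X+X\mathbf 1\{\rho_1(U)\ge r'\}$, and (3) follows by Cauchy–Schwarz.

Let $G,G'$ have correlation $q$. The Hermite expansion gives, when $\mathbb Ef(G)^2=1$ and $q\ge0$,

$$
\mathbb Ef(G)f(G')\ge1-(1-q)\,\mathbb Ef'(G)^2.\tag{4}
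$$

For an even function $g$ with $\mathbb Eg(G)=1$, it also gives $\mathbb Eg(G)g(G')\le1+q^2\operatorname{Var}g(G)$ for every $q$.

Now let $\mathbf u$ be a random unit vector independent of the patterns. Suppose that the overlap $q$ of two independent copies satisfies $\mathbb Ee^{\lambda q}\le e^{\lambda^2s^2/2}$ for all $\lambda$. If $Ms^2\operatorname{Var}g(G)\le1/4$, then

$$
\mathbb E_\xi\Big(\mathbb E_{\mathbf u}\prod_\mu g(\xi^\mu\cdot\mathbf u)\Big)^2\le\mathbb Ee^{Mq^2\operatorname{Var}g(G)}\le2.\tag{5}
$$

For $\mathbf u=\mathbf x/\sqrt N$ with $\mathbf x$ uniform, we can take $s^2=1/N$.

**The free branch.** Take $f(w)\propto e^{w^2/4}\cos(\pi w/2\kappa)\mathbf 1\{|w|\le\kappa\}$, normalized by $\mathbb Ef(G)^2=1$. Integration by parts gives

$$
\mathbb Ef'(G)^2=\frac{\pi^2}{4\kappa^2}+\mathbb E\Big[\Big(\frac{G^2}4-\frac12\Big)f(G)^2\Big]\le\frac{\pi^2}{4\kappa^2}.
$$

The vector $\psi(\mathbf x)=\prod_\mu f(\xi^\mu\cdot\mathbf x/\sqrt N)$ is supported on $S$. By (4) with $q=1-2/N$, we have $\mathbb E\langle\psi,P\psi\rangle\ge(\rho_{\rm free}-o_N(1))\mathbb EX$. Since $\alpha\operatorname{Var}f^2(G)\le C\alpha/\kappa=o(1)$, the bound (5) applies with $g=f^2$. Then (3) concludes.

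**The localized branch.** Fix a small $\zeta>0$ and set

$$
2\sqrt\varepsilon=(1-2\zeta)\rho_{\rm loc},\qquad R=\frac{(1-\zeta)\kappa}{2\sqrt\varepsilon}=\frac{1-\zeta}{1-2\zeta}\sqrt{2\log L}.
$$

Take $f(w)\propto\min(1,(R-|w|)_+)$, normalized as before. Both $\mathbb Ef'(G)^2$ and $\operatorname{Var}f^2(G)$ are at most $C\,\mathbb P(|G|\ge R-1)\le CL^{-1-\zeta}$. Since $\alpha/\varepsilon\le CL\log L$, both are $o(\varepsilon/\alpha)$.

Fix a center $\bar{\mathbf x}$. A configuration at distance $D$ from it can be written as

$$
\mathbf x=(1-2D/N)\,\bar{\mathbf x}+2\sqrt{D(1-D/N)}\;\mathbf u_{\mathbf x},\tag{6}
$$

where $\mathbf u_{\mathbf x}$ is a unit vector orthogonal to $\bar{\mathbf x}$. On the $n=\lceil1/\zeta\rceil$ consecutive spheres whose largest radius is $\lfloor\varepsilon N\rfloor$, define

$$
\psi(\mathbf x)=\binom ND^{-1/2}\prod_\mu f(\xi^\mu\cdot\mathbf u_{\mathbf x}).
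$$

Set $\psi=0$ elsewhere, and let $U_{\bar{\mathbf x}}$ be its support. Then $\mathbb EX=n$.

There are $\binom ND(N-D)$ edges between the spheres of radii $D$ and $D+1$. Along each of them,

$$
\mathbf u_{\mathbf x}\cdot\mathbf u_{\mathbf x'}=\sqrt{\frac{D(N-D-1)}{(D+1)(N-D)}}\ge1-\frac1{\varepsilon N}.
$$

Hence (4) gives

$$
\frac{\mathbb E\langle\psi,P\psi\rangle}{\mathbb EX}\ge\frac{n-1}n\,2\sqrt{\varepsilon(1-\varepsilon)}\;e^{-\alpha\mathbb Ef'(G)^2/\varepsilon}-o_N(1)\ge(1-3\zeta-o(1))\rho_{\rm loc}.
$$

For two uniform points of one sphere, $\mathbf u_{\mathbf x}\cdot\mathbf u_{\mathbf x'}$ is a centered hypergeometric variable divided by $D(1-D/N)$. By Hoeffding's bound for sampling without replacement [20], we can take $s^2=1/(\varepsilon N)$. So (5) applies on each sphere, and $\mathbb EX^2\le2n^2$. By (3), the event

$$
A_{\bar{\mathbf x}}=\{\rho_1(U_{\bar{\mathbf x}})\ge(1-4\zeta)\rho_{\rm loc}\}
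$$

has a probability $p$ bounded away from zero.

Call $\bar{\mathbf x}$ *robust* if $\max_\mu|y^\mu(\bar{\mathbf x})|\le\zeta$. By (6), $U_{\bar{\mathbf x}}\subset S$ whenever $\bar{\mathbf x}$ is robust. The event $A_{\bar{\mathbf x}}$ depends only on the components of the patterns orthogonal to $\bar{\mathbf x}$, so it is independent of robustness.

Let $Y$ count the robust centers, and let $Y'\le Y$ count those for which $A_{\bar{\mathbf x}}$ holds. Then $\mathbb EY'=p\,\mathbb EY$. Applying (5) to the normalized indicator of $[-\zeta\kappa,\zeta\kappa]$ gives $\mathbb EY^2\le2(\mathbb EY)^2$. Therefore $\mathbb P(Y'>0)\ge p^2/2$. Since $\zeta$ is arbitrary, Proposition 5 follows. ∎

## Appendix C: The annealed bound in the free phase

**Proposition 6.** *Let $\mathcal I\subset(0,a_c)$. Fix $t>0$, an integer $r\ge1$ and a function $F:\{\pm1\}^{r+1}\to(0,\infty)$, and let $kd/N\to t$. Let $(\mathbf x^j)$ be the Markov chain with matrix $P$ and uniform start. Then*

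$$
\mathbb E_\xi\mathbb E\Big[\mathbf 1\{\mathbf x^0,\dots,\mathbf x^{rk}\in S\}\prod_{i=1}^NF(x_i^0,x_i^k,\dots,x_i^{rk})\Big]\le\Big[\rho_{\rm free}^{rt}\big(\bar F+o(1)\big)\Big]^N .
$$

*Here $\bar F$ is the mean of $F$ for a stationary spin that flips at rate one and is observed at times $0,t,\dots,rt$.*

We set

$$
T=rt,\qquad\omega=L^{-2},\qquad J=\lceil L^{15}\rceil,\qquad\Gamma=L^{35}.
$$

Choose $\delta$ between $\kappa^2L^{-13}/2$ and $\kappa^2L^{-13}$ so that $t/(J\delta)$ is an integer. Cut the flips into $n=T/\delta$ blocks of $\delta N+o(N)$ flips, with a cut at each multiple of $kd$. Gather the blocks into groups of $J$ consecutive ones.

Let $\mathbf c_i\in\{-1,0,1\}^n$ be half the change of spin $i$ across each block. For a fixed chain, the increments of one reduced margin across the blocks form a centered Gaussian vector $Y$ with covariance

$$
\mathbf C=\sigma^2\sum_i\mathbf c_i\mathbf c_i^\top,\qquad\mathbf C_{jj}\le5\delta/\kappa^2\le\omega^6 .
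$$

Let $p(\mathbf C)$ be the probability that, within each group, the partial sums of $Y$ (including the empty sum) have range at most $2$. The chain lies in $S$ with probability at most $p(\mathbf C)^M$.

### 1. Energetic contribution

We bound $\log p(\mathbf C)$ by a linear function of $\mathbf C$, which will decouple the spins. Let $\mathcal B$ be the set of symmetric matrices with $0\preceq\mathbf B\preceq\Gamma\mathbf I$ and $\mathbf B_{jj}\ge1$ for all $j$.

**Lemma 7.** *For each such $\mathbf C$ there is $\mathbf B\in\mathcal B$ with*

$$
\log p(\mathbf C)\le-(1-C\omega)\frac{\pi^2}8\operatorname{tr}(\mathbf{BC})+\frac nJ\log\frac C{\omega^2}.
$$

*Proof.* We first treat a walk with independent centered Gaussian steps, of variances at most $\omega^6$ and total variance $V$. Put $b=\pi/(2+4\omega)$. For $|y|\le1+\omega$ we have $\cos(by)\ge\omega/2$. So, for $s^2\le\omega^6$,

$$
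\begin{aligned}
\mathbb E\big[\cos(b(y+sG));\ |y+sG|\le1+\omega\big]&\le e^{-b^2s^2/2}\cos(by)+\mathbb P(|sG|>\omega)\\
&\le\big(e^{-b^2s^2/2}+6s^4/\omega^5\big)\cos(by)\\
&\le e^{-(1-C\omega)\pi^2s^2/8}\cos(by).
\end{aligned}
$$

A walk of range at most $2+\omega$ stays in $[-1-\omega,1+\omega]$ when started from one of $C/\omega$ grid points. Iterating the last inequality gives

$$
\mathbb P(\text{range}\le2+\omega)\le C\omega^{-2}e^{-(1-C\omega)\pi^2V/8}.\tag{7}
$$

Now let $\mathbf D\succeq0$ be diagonal, and let $\mathbf E=(\mathbf D-\mathbf C)_+$ be the positive part of $\mathbf D-\mathbf C$. Take $Y'\sim\mathcal N(0,\mathbf E)$ independent of $Y$. We have $\mathbb P(|sG|\le u)\ge e^{-Cs^2/u^2}$ for all $s,u>0$. Šidák's inequality then gives

$$
\mathbb P\big(\max_j|Y'_j|\le\omega/J\big)\ge e^{-CL^{34}\operatorname{tr}\mathbf E}.
$$

On this event, adding $Y'$ to $Y$ increases each range by at most $\omega$.

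The covariance of $Y+Y'$ dominates $\mathbf D$, and hence also the diagonal matrix with entries $\min(\mathbf D_{jj},\mathbf C_{jj})$. These entries lie between $\mathbf D_{jj}-\mathbf E_{jj}$ and $\omega^6$. Anderson's inequality and (7), applied in each group, yield

$$
\log p(\mathbf C)\le-(1-C\omega)\frac{\pi^2}8\big(\operatorname{tr}\mathbf D-\Gamma\operatorname{tr}\mathbf E\big)+\frac nJ\log\frac C{\omega^2}.
$$

Finally, the minimax theorem gives

$$
\sup_{\mathbf D}\big[\operatorname{tr}\mathbf D-\Gamma\operatorname{tr}(\mathbf D-\mathbf C)_+\big]=\sup_{\mathbf D}\min_{0\preceq\mathbf B\preceq\Gamma\mathbf I}\operatorname{tr}\big[\mathbf{BC}+\mathbf D(\mathbf I-\mathbf B)\big]=\min_{\mathbf B\in\mathcal B}\operatorname{tr}(\mathbf{BC}).\qquad∎
$$

Set $\theta=(1-C\omega)aL/a_c$, with the constant of Lemma 7. Then $e^{-\theta}=(1+o(1))\rho_{\rm free}$. Since $\alpha n/J\le C/L$, the lemma gives

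$$
p(\mathbf C)^M\le(1+o(1))^N\prod_ie^{-\theta\,\mathbf c_i^\top\mathbf B\mathbf c_i}.\tag{8}
$$

### 2. Entropic contribution

Consider one spin flipping at rate one on $[0,T]$, with blocks of duration $\delta$. Let $\nu$ be its number of flips, and put $W=\exp(\theta\nu-\theta\,\mathbf c^\top\mathbf B\mathbf c)$.

**Lemma 8.** *Uniformly in $\mathbf B\in\mathcal B$, we have $\mathbb E(W-1)_+=o(1)$.*

*Proof.* Regard each flip as a charge, equal to the new value of the spin. Then $\mathbf c$ lists the net charges of the blocks. Let $\mathbb E'$ refer to two independent Poisson processes of unit intensity, one for each sign. The law of the flips has density at most $e^T$ with respect to this one, so it suffices to bound $\mathbb E'(W-1)_+$.

We use the sine-Gordon representation of a Coulomb gas (see [21]). With $\phi\sim\mathcal N(0,2\theta\mathbf B)$, we have $e^{-\theta\mathbf c^\top\mathbf B\mathbf c}=\mathbb E_\phi e^{\mathrm i\phi\cdot\mathbf c}$. Summing over the charges gives

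$$
\mathbb E'W=\mathbb E_\phi e^{H},\qquad H=2\delta\sum_j\big(e^\theta\cos\phi_j-1\big).
$$

Let $W_0\le1$ be the product over the charges of $e^{\theta(1-\mathbf B_{jj})}$, where $j$ is the block of the charge. Then $\mathbb E'W_0=\exp(\mathbb E_\phi H)$. As a function of a standard Gaussian vector, $H$ has squared Lipschitz constant at most

$$
8\theta\Gamma T\delta e^{2\theta}\le L^C\kappa^{2-2a/a_c}=o(1).
$$

This is where we use $a<a_c$. Gaussian concentration gives $\mathbb E'W\le\mathbb E'W_0+o(1)$.

Next, $W=W_0e^{-\theta Q}$, where $Q$ is a sum of terms $\pm\mathbf B_{jj'}$ over ordered pairs of distinct charges. Each row of $\mathbf B$ has Euclidean norm at most $\Gamma$, so

$$
\mathbb E'(W_0-W)_+\le\theta\,\mathbb E'|Q|\le4\theta\delta^2\sum_{j,j'}|\mathbf B_{jj'}|\le4\theta\delta^2n^{3/2}\Gamma=o(1).
$$

Therefore $\mathbb E'(W-1)_+\le\mathbb E'(W-W_0)_+=\mathbb E'W-\mathbb E'W_0+\mathbb E'(W_0-W)_+=o(1)$. ∎

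*Proof of Proposition 6.* Take $N$ independent rate-one spins. Condition on the number of flips in each block, and on the $d$ flips of each step being distinct. This produces the chain with matrix $P$, and the conditioning has probability $e^{-o(N)}$.

At fixed $\kappa$, the matrix $\mathbf C$ takes polynomially many values. For each value, apply (8) and use that the total number of flips is $TN+o(N)$. Then drop the conditioning and the restriction on $\mathbf C$. The quantity to be bounded is at most

$$
e^{o(N)}\Big[(1+o(1))\,e^{-\theta T}\sup_{\mathbf B\in\mathcal B}\mathbb E(WF)\Big]^N .
$$

By Lemma 8, $\mathbb E(WF)\le\bar F+o(1)$. ∎

## Appendix D: Counting short walks

We now bound $\rho(U)$ for subsets $U\subset S$, on the event of Lemma 4.

A *word* is a sequence of spins to be flipped one at a time. A *signed word* also specifies the initial value of each spin that appears. It determines the change $\Delta_j$ of $y$ after $j$ flips. We write $s_1,s_2,s_3$ for the numbers of steps whose spin appears in the word once, twice, and at least three times. Steps of the first kind are called *single*.

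A word of length $\ell$ is *admissible* from $\mathbf x$ if its walk lies in $U$ at all times divisible by $d$. The norm of a nonnegative symmetric matrix is at most its largest row sum. So, for $\ell$ of order $N$ and divisible by $d$,

$$
\rho(U)^\ell\le e^{o(N)}N^{-\ell}\max_{\mathbf x}\#\{\text{words of length }\ell\text{ admissible from }\mathbf x\}.\tag{9}
$$

Set $\tau=\kappa^2L^2$. The number of signed words of length $s\le\tau N$ with given $s_1,s_2,s_3$ is at most

$$
(e^4N)^s\,\tau^{s_2/2+2s_3/3}.\tag{10}
$$

Indeed, their exponential generating function is $(1+2z_1+z_2^2+2\sum_{j\ge3}z_3^j/j!)^N$. At $z_j=(s/N)^{1/j}$ it is at most $e^{4s}$, and (10) follows from $s!\le s^s$.

### 1. The cost of single flips

We say that $K\subset[-1,1]^M$ *has cost* $c$ if the following holds. There are $\eta_0>0$ and a smooth positive function $f$, constant outside a compact interval, both independent of $\kappa$ and $N$, such that $h(y)=\prod_\mu f(y^\mu)$ satisfies

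$$
\mathbb Eh(y+\sigma G)\le\kappa^{ac}h(y)\qquad\text{whenever }\operatorname{dist}(y,K)\le2\eta_0.\tag{11}
$$

Distances are measured in the norm $\|\cdot\|$. Note that $\max h/\min h\le e^{CM}$ and that $\log h$ is $CM$-Lipschitz.

**Lemma 9.** *The box $[-1,1]^M$ has cost $c$ for every $c<1/a_c$. If $\varphi$ is smooth and $z<\int\varphi P_*$, then $\{y\in[-1,1]^M:\langle\varphi\rangle_y\le z\}$ has cost $c$ for some $c>1/a_c$.*

*Proof.* Let $E(\lambda)$ be the lowest Dirichlet eigenvalue of $-\partial^2+\lambda\varphi$ on $[-1,1]$. We have $2E(0)=\pi^2/2=1/a_c$ and $E'(0)=\int\varphi P_*$. Take $\lambda=0$ in the first case and a small $\lambda>0$ in the second. It suffices to obtain every $c<2(E(\lambda)-\lambda z)$.

Take the positive ground state on a slightly larger interval, restrict it to $[-1,1]$, and extend it to a function $f$ of the required form. The function $g=-f''/f$ is Lipschitz. On $[-1,1]$ it equals $\tilde E-\lambda\varphi$, where $\tilde E$ is as close to $E(\lambda)$ as we wish. So, for some $c'>c$ and small $\eta_0$, we have $2\langle g\rangle_y\ge c'$ within distance $2\eta_0$ of $K$. Taylor's formula gives

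$$
\mathbb Eh(y+\sigma G)\le h(y)\exp\big(-M\sigma^2\langle g\rangle_y/2+CM\sigma^4\big).
$$

Since $M\sigma^2/4\to aL$ and $M\sigma^4\to0$, this proves (11). ∎

A signed word *fits* $K$ if, for some $y_0$, all the points $y_0+\Delta_j$ are within distance $\eta_0$ of $K$. If $y(U)\subset K$, every admissible word fits $K$, by Lemma 4 and because $d=o(N)$.

**Lemma 10.** *Let $K$ be closed, convex and symmetric, with cost $c$. W.h.p., for all $s\le\tau N$ and all $s_1,s_2,s_3$, the number of signed words with these parameters that fit $K$ is at most*

$$
e^{CM}(CN)^s\,\kappa^{acs_1}\,\tau^{s_2/2+2s_3/3}.\tag{12}
$$

*In particular, $y(U)\subset K$ implies $\rho(U)\le C\max(\kappa^{ac},\kappa L)$.*

*Proof.* Fix a signed word. Fitting is a convex symmetric condition on the Gaussian array $(\Delta_j)_j$. By Anderson's inequality, its probability can only increase if we set to zero the columns of all spins that appear more than once. What remains is a walk of $s_1$ independent steps distributed as $\sigma G$.

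Round $y_0$ to an $\eta_0$-net of size $e^{CM}$. From each point of the net, iterating (11) bounds the probability of staying within $2\eta_0$ of $K$ by $e^{CM}\kappa^{acs_1}$. Now (12) follows from (10) and Markov's inequality, with polynomial factors absorbed in $e^{CM}$. The last claim follows from (9) with $\ell=\tau N\ge M$. ∎

### 2. The sharp bound for localized paths

**Proposition 11.** *Let $K$ be as in Lemma 10, with $ac>1$ for all $a\in\mathcal I$. Fix $u\in[0,1)$ and $\beta\in(0,1]$. Let $U$ be the set of $\mathbf x$ such that $y(\mathbf x)\in K$ and $|y^\mu(\mathbf x)|\ge u$ for at least $\beta M$ patterns. Then w.h.p.*

$$
\rho(U)\le(1-u+o(1))\,\rho_{\rm loc}.
$$

*Proof.* Fix a small $\zeta>0$ and set

$$
2\sqrt\varepsilon=(1-u+4\zeta)\rho_{\rm loc},\qquad q=\Big(\frac{1-u+3\zeta}{1-u+4\zeta}\Big)^2,\qquad\gamma=\frac{1-q}2\in(0,\tfrac12).
$$

We apply (9) to words made of $n=\lfloor L\rfloor$ consecutive *cells* of $b=\kappa^2L^\gamma N$ steps each. Thus $\ell=nb\le\tau N$, and $M/\ell$ is of order $L^{-\gamma}$.

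A spin that appears exactly twice is a *pair*. The pair is *short* if its two steps are in the same cell, and *long* otherwise. It is *open* between its two steps. A cell is *crowded* if, at some time divisible by $d$, at least $\lfloor\varepsilon N\rfloor$ of its short pairs are open. We first show that three classes of admissible words each contain at most $(N\kappa/L)^\ell$ elements.

*Class 1: $s_1+s_3\ge\ell(\log L)^2/L$.* Since $ac>1$, there is $c_1>0$ such that both $\kappa^{ac}$ and $\tau^{2/3}$ are at most $\kappa^{1+c_1}L$. By (12), this class has at most $(CN\kappa L)^\ell e^{-c_1\ell(\log L)^2}$ admissible words, which is less than $(N\kappa/L)^\ell$.

By (10), there are at most $(N\kappa)^\ell e^{2\ell(\log L)^2}$ signed words outside Class 1. For each of these words that lies in Class 2 or 3, we give a necessary condition for admissibility that has probability at most $\exp(-\ell L^{\gamma-o(1)})$. A union bound then shows that w.h.p. none of them is admissible, from any starting point.

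*Class 2: at least $\ell/(\log L)^2$ steps belong to long pairs.* Let $Y\in\mathbb R^n$ list the increments of one reduced margin across the cells. Admissibility requires $\sum_jY_j^2\le4n$.

The covariance of $Y$ dominates the contribution $\mathbf A$ of the long pairs. This matrix is $\sigma^2$ times the Laplacian of a multigraph on the cells, with degrees at most $b$. Hence $\|\mathbf A\|_{\rm op}\le2\sigma^2b$ and $\operatorname{tr}\mathbf A\ge\sigma^2nb/(\log L)^2$. Take $\lambda=1/(4\sigma^2b)$, which is of order $L^{-\gamma}$. Then

$$
\mathbb P\Big(\sum_jY_j^2\le4n\Big)\le e^{4\lambda n}\det(\mathbf I+2\lambda\mathbf A)^{-1/2}\le e^{4\lambda n-\lambda\operatorname{tr}\mathbf A/2}\le e^{-n/(10(\log L)^2)}.
$$

The $M$th power of this bound is $\exp(-\ell L^{1-\gamma-o(1)})$, which suffices.

*Class 3: at least $n/(\log L)^2$ cells are crowded.* In each crowded cell $j$, select a time $t_j$ divisible by $d$ and exactly $\lfloor\varepsilon N\rfloor$ short pairs open at that time. Let $X_j\in\mathbb R^M$ be their contribution to $\Delta_{t_j}$. A short pair contributes nothing outside its cell. So the $X_j$ are independent of each other and of the whole family $(\Delta_{t_j}-X_j)_j$. Their coordinates are independent centered Gaussians of variance $(1-u+4\zeta)^2/(2\log L)+o_N(1)$.

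Suppose that the word is admissible. Round the initial margins to a grid of mesh $\zeta$, obtaining one of $e^{CM}$ vectors $\tilde y$. Put $z_j=\tilde y+\Delta_{t_j}-X_j$. Then $|z_j^\mu+X_j^\mu|\le1+\zeta$ for every $\mu$. Moreover, Lemma 4 gives $\|X_j\|=o(1)$, so at least $\beta M/2$ coordinates satisfy $|z_j^\mu|\ge u-2\zeta$.

For each of these coordinates we need $\operatorname{sign}(z_j^\mu)X_j^\mu\le1-u+3\zeta$. For a fixed $\tilde y$ and conditionally on the $z_j$, these events are independent. Each has probability $1-L^{-q+o(1)}$. The total probability is therefore at most

$$
e^{CM}\exp\Big(-\frac{\beta Mn}{2(\log L)^2}L^{-q+o(1)}\Big)=\exp\big(-\ell L^{\gamma-o(1)}\big).
$$

*The remaining words.* Delete all the short pairs of the uncrowded cells, and call what is left the *skeleton*. Its length $s$ is at most $3\ell/(\log L)^2$. At any time, at most $\varepsilon N+d$ deleted pairs are open. The walk of the skeleton thus stays within Hamming distance $\varepsilon N+2d$ of $U$. Since $\varepsilon=o(\kappa^2)$, Lemma 4 shows that the skeleton fits $K$. By (12), there are at most $e^{CM}(CN\kappa L)^s$ possible skeletons of length $s$.

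To recover the word, we choose the positions of the skeleton and say which of the other steps open a pair. There are at most $N$ choices of spin at each opening and $\varepsilon N+d$ at each closing. The number of remaining words admissible from a given $\mathbf x$ is thus at most

$$
\sum_{s\le3\ell/(\log L)^2}\binom\ell s\,e^{CM}(CN\kappa L)^s\Big(2\sqrt{N(\varepsilon N+d)}\Big)^{\ell-s}\le\big[(1+o(1))\,2\sqrt\varepsilon\,N\big]^\ell .
$$

Here we used $M/\ell=o(1)$ and $s\log(C\kappa L/\sqrt\varepsilon)\le C\ell/\log L$. We conclude by (9), since $\zeta$ is arbitrary. ∎

### 3. Atypical margins in the free phase

**Proposition 12.** *Let $\mathcal I\subset(0,a_c)$, let $\varphi$ be smooth and let $z<\int\varphi P_*$. Put $U=\{\mathbf x\in S:\langle\varphi\rangle_{y(\mathbf x)}\le z\}$. There is $c_1>0$ such that w.h.p. $\rho(U)\le\kappa^{c_1}\rho_{\rm free}$.*

*Proof.* The corresponding set $K$ of margins has a cost $c>1/a_c$, but it need not be convex. Take $\ell=\tau N$. Choose $\eta_2>0$ smaller than $\eta_0^2/8$ and $\min\mathcal I/30$. We will take $\eta_1$ much smaller than $\eta_2$.

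First consider words with $s_2+s_3\ge\eta_1\ell$. Apply (12) to the full box, with a cost $c'<1/a_c$. The number of admissible words of this kind is at most $[CN\kappa^{ac'(1-\eta_1)}(\kappa L)^{\eta_1}]^\ell$. Since $a<a_c$, the exponent $ac'(1-\eta_1)+\eta_1$ exceeds $a/a_c$ once $c'$ is close enough to $1/a_c$.

Now fix a signed word with $s_2+s_3<\eta_1\ell$. Cut it into cells of $\eta_2\kappa^2N$ steps, and postpone the non-single steps of each cell to the end of that cell. If the word is admissible, Lemma 4 shows that the modified walk stays within $\eta_0$ of $K$. If cell $j$ contains $n_j$ postponed steps, the same lemma and Cauchy–Schwarz show that together they change $\log h$ by at most

$$
CM\sum_j\sqrt{\frac{n_j}{\kappa^2N}}\le CL\ell\sqrt{\eta_1/\eta_2}.
$$

Round the initial margins to an $\eta_0$-net of size $e^{CM}$. For a given point of the net, form the product, over the single steps $y\to y'$ of the modified walk, of

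$$
\kappa^{-ac}\,\frac{h(y')}{h(y)}\,\mathbf 1\{\operatorname{dist}(y,K)\le2\eta_0\}.
$$

Conditionally on the columns of the non-single steps, this product has mean at most one, by (11). If the word is admissible, then for some point of the net the product telescopes to at least $e^{-CM}\kappa^{-b\ell}$, where

$$
b=ac(1-\eta_1)-C\sqrt{\eta_1/\eta_2}.
$$

There are at most $(2N)^\ell$ signed words. By Markov's inequality, w.h.p. at most $(CN\kappa^b)^\ell$ of the present kind are admissible. For small $\eta_1$ we have $b>a/a_c$, uniformly on $\mathcal I$, and (9) concludes. ∎

## Appendix E: Proofs of the theorems

*Proof of Theorem 1.* Both lower bounds are in Proposition 5. In the localized phase, the upper bound is Proposition 11 for the full box, with $u=0$ and $\beta=1$.

In the free phase, apply Proposition 6 with $r=1$ and $F=1$. By Markov's inequality, w.h.p. $Z_k\le(3\rho_{\rm free}^t)^N$. By (1), $\rho\le4^{1/t}\rho_{\rm free}$, and we choose $t$ large in terms of $\eta$. ∎

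To pass from free energies to typical paths, let $\mathcal E$ be an event that concerns the core window. Let $A_{\mathcal E}(\mathbf x,\mathbf x')$ be the total $P_S$-weight of the $k$-step paths from $\mathbf x$ to $\mathbf x'$ that satisfy $\mathcal E$. With $\psi=P_S^{(k_f-k)/2}\mathbf 1$, the probability of $\mathcal E$ in the connected ensemble is

$$
\frac{\langle\psi,A_{\mathcal E}\psi\rangle}{Z_{k_f}}\le\|A_{\mathcal E}\|_{\rm op}\frac{Z_{k_f-k}}{Z_{k_f}}\le\|A_{\mathcal E}\|_{\rm op}\;\rho^{-kd}\,2^{Nk/k_f}.\tag{13}
$$

The last step uses (1) and Hölder's inequality for the even moments of the spectral measure, $Z_{k_f-k}\le Z_{k_f}^{1-k/k_f}Z_0^{k/k_f}$.

*Proof of Theorem 3.* We may assume that $\eta$ is small. Each statement excludes a closed set of values of $v$ or of $\langle\varphi\rangle_y$. In statement 1 we treat the two tails separately. Let $U$ be the set of solutions for which the observable is within $\eta/2$ of the excluded set. We claim that w.h.p.

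$$
\rho(U)\le(1-c_2)\rho\tag{14}
$$

for some $c_2>0$ independent of $\kappa$.

For statement 1, this follows from Propositions 5 and 12, applied to $\varphi$ and to $-\varphi$.

For statement 2, note that a solution with $v\ge\eta/2$ has $|y^\mu|\ge\sqrt\eta/2$ for at least $\eta M/4$ patterns. We apply Proposition 11 to the full box, with $u=\sqrt\eta/2$ and $\beta=\eta/4$, and compare with Proposition 5.

For statement 3, take $K=\{y\in[-1,1]^M:\|y\|^2\le v_*-\eta/2\}$. This set is convex and symmetric, and it has a cost $c>1/a_c$ by Lemma 9. Choose $a_1\in(1/c,a_c)$. For $a\le a_1$, Lemma 10 gives $\rho(U)=o(\rho_{\rm free})$. For $a\ge a_1$, Proposition 11 gives $\rho(U)\le(1-\sqrt\eta/2+o(1))\rho_{\rm loc}$. In both cases Proposition 5 yields (14).

The observables are Lipschitz functions of $y$ on the box. By Lemma 4, if one configuration of the window takes an excluded value, then all those within $c_3\kappa^2N$ flips of it lie in $U$, for a small constant $c_3<1/2$. By (2), a stretch of this length fits in the window on at least one side. The event that a given such stretch lies in $U$ satisfies

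$$
\|A_{\mathcal E}\|_{\rm op}\le\rho^{kd}(1-c_2)^{c_3\kappa^2N}.
$$

By (13), (2) and a union bound over the position of the stretch, an excluded value occurs with probability at most $e^{\kappa^3N}2^{\kappa^3N}(1-c_2)^{c_3\kappa^2N}$. This tends to zero when $\kappa$ is small. ∎

*Proof of Theorem 2.* For statement 1, let $\mathcal E_\pm$ be the event that the overlap $q$ of the two ends satisfies $\pm(q-e^{-2t})>\eta$. The matrix $A=A_{\mathcal E_\pm}$ is symmetric and nonnegative, so $\|A\|_{\rm op}^r\le\langle\mathbf 1,A^r\mathbf 1\rangle$. Choose $r$ with $e^{-r\eta^2/2}\le1/20$, and set

$$
F(x_0,\dots,x_r)=\exp\Big(\pm\eta\sum_{l=1}^r\big(x_{l-1}x_l-e^{-2t}\big)-r\eta^2\Big).
$$

For a rate-one spin, the products $x_{l-1}x_l$ are independent signs of mean $e^{-2t}$. Hoeffding's lemma gives $\bar F\le1/20$. On every path counted by $\langle\mathbf 1,A^r\mathbf 1\rangle$, the product of $F$ over the spins is at least one. Proposition 6 and Markov's inequality therefore give, w.h.p.,

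$$
\langle\mathbf 1,A^r\mathbf 1\rangle\le(\rho_{\rm free}^{rt}/4)^N .
$$

By Proposition 5, $\rho^{rkd}\ge(\rho_{\rm free}^{rt}/2)^N$. Hence $\|A\|_{\rm op}\,\rho^{-kd}\le2^{-N/r}$. By (13), the event $\mathcal E_\pm$ has probability at most $2^{-N/r+\kappa^3N}$, which tends to zero.

For statement 2, choose $\eta'>0$ with $2\eta'$ smaller than both $\eta$ and $\min\mathcal I/30$. By Theorem 3, all configurations of the window have $v<\eta'$. By Lemma 4, any two of them at distance $D\le a\kappa^2N/30$ satisfy $2D/(\kappa^2N)\le4\eta'$. So no distance in the window lies in the interval $(2\eta'\kappa^2N,\ a\kappa^2N/30]$. Along the path, the distance from a given configuration changes by at most $d=o(N)$ per step, so it cannot cross this interval. All distances in the window are therefore at most $2\eta'\kappa^2N$. ∎
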